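# Joint Source-Channel Coding at Capacity: Exact Transmissibility over Discrete Memoryless Channels, and Graphs That Meet Shannon's Bound Only in the Limit

Claude

*Autonomous unpublished manuscript*

**Abstract:** Han's sufficient condition and necessary condition for source-channel transmissibility differ by a term that vanishes per channel use. We remove this gap for every general source on countable alphabets and every discrete memoryless channel (DMC) of capacity $C>0$. The case not settled by normal approximation is that of zero dispersion. There, a source is transmissible if and only if, for every $\lambda>\tau$, its $\lambda e^{nC}$ most probable values have probability tending to one. The constant is $\tau=\lim M_0(n)e^{-nC}$, where $M_0(n)$ is the largest size of a *zero-error* code. If the capacity-achieving input is unique, $\tau$ is $1$ or $0$ according to whether the channel has a perfect one-letter code. For every DMC and every memoryless source we obtain a single-letter separation theorem that includes the case of equality. We also find the exact minimum error probability of every noisy typewriter for at least $2e^{nC}$ equiprobable messages. Finally, we show that Shannon's upper bound on zero-error capacity can be tight although no block code attains it. One example is a graph on 25 vertices with a partition into five cliques, whose $n$-th strong power has independence number exactly $4\cdot5^{n-1}$.

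## 1 Introduction

The separation theorem of Shannon [1] decides whether a memoryless source can be sent over a memoryless channel, provided that the entropy per channel use differs from the capacity. Vembu, Verdú and Steinberg [2] and Han [3] asked for a criterion without such a proviso, valid for general sources. Let $h_n$ be the self-information of the source output and $\imath_n$ the information density of the channel. Han proved that transmission is possible if some channel input satisfies
$$\Pr\{\imath_n\le h_n+L_n\}\to0\quad\text{for some } L_n\to\infty,\ L_n=o(n).\tag{1.1}$$
He also proved a necessary condition of the same form with $-L_n$ in place of $L_n$.

For a DMC of positive dispersion, $\imath_n$ fluctuates on the scale $\sqrt n$ and the gap is harmless. This case is governed by the normal approximation of Strassen [4] and Polyanskiy, Poor and Verdú [5], extended to source-channel coding in [6, 7]. The bounds of Moulin [8] on the constant term also assume positive dispersion.

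At zero dispersion an optimal input makes $\imath_n$ equal to $nC$, so the critical sources lie entirely inside the gap. The meta-converse describes codes with non-signalling assistance, and Matthews [9] showed that these attain capacity with zero error precisely at zero dispersion. For unassisted codes, exact answers are known when perfect or quasi-perfect codes exist [10], and for a particular continuous-time channel [11].

We show that the threshold inside the gap is fixed by zero-error codes. Section 3 proves that a code with small error probability cannot be much denser than the best short zero-error code. Section 4 deduces a necessary and sufficient condition for transmissibility over any DMC. It also identifies the DMCs for which (1.1) is necessary.

Section 5 evaluates the threshold for all DMCs with a unique capacity-achieving input, among others. For the remaining DMCs it is a monotone limit that we have not reduced to a single letter. Section 6 completes the traditional separation theorem, with no uniqueness assumption. Section 7 treats $\varepsilon$-transmissibility of uniform sources over noisy typewriters for $\varepsilon\ge1/2$.

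Section 8 takes up the corresponding zero-error question. Shannon [12] bounded the capacity $\Theta$ of a graph between its independence number $\alpha$ and its fractional packing number $\alpha^*$. Can $\Theta=\alpha^*$ hold for any reason other than $\alpha=\alpha^*$? We show that it can, even with $\alpha$ polylogarithmic in $\Theta$, and we compute the independence numbers of all powers of our examples. The closest results known to us are those of Guo and Watanabe [13], on capacities not attained by a finite power, and of Alon and Lubetzky [14], on jumps in the independence numbers of powers. We know of no earlier graph with $\alpha<\Theta=\alpha^*$.

## 2 Basic Notation and Definitions

Logarithms are natural.

### 2.1 General Sources

A general source $\mathbf V=\{V_n\}$ is any sequence of random variables on countable alphabets. Put $h_n=-\log P_{V_n}(V_n)$. For real $M\ge0$, let $T_n(M)$ be the probability that $V_n$ is not among its $\lfloor M\rfloor$ most probable values. At most $e^a$ values have probability above $e^{-a}$, and $M$ values of probability at most $e^{-a}$ weigh at most $Me^{-a}$. Hence
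$$T_n(e^a)\le\Pr\{h_n\ge a\}\le T_n(M)+Me^{-a}.\tag{2.1}$$

### 2.2 Discrete Memoryless Channels

Throughout, $W:\mathcal X\to\mathcal Y$ has finite alphabets and capacity $C>0$, and every output can occur. Let $w$ be the least positive entry of $W$. Let $N(x)$ be the support of $W(\cdot|x)$, and use the same notation for input words.

The capacity-achieving output distribution $Q$ is positive and satisfies $D(W(\cdot|x)\|Q)\le C$ for all $x$ [15, Section 4.5]. Put $i(x,y)=\log(W(y|x)/Q(y))$. Jensen's inequality gives
$$Q(N(x))\ge e^{-C},\tag{2.2}$$
with equality exactly when $i(x,y)=C$ on $N(x)$. We call such a letter $x$ *flat*.

The *dispersion* $\sigma^2$ is the minimum of $\operatorname{Var}\,i(X,Y)$ over capacity-achieving inputs. Thus $\sigma^2=0$ means that some such input uses only flat letters.

Let $M^*(n,\eta)$ be the largest size of a code of length $n$ with maximum error probability at most $\eta\in(0,1)$. We use two known facts. If $\sigma^2>0$ and $\eta<1/2$, then [4, 5]
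$$\log M^*(n,\eta)=nC+\sigma\sqrt n\,\Phi^{-1}(\eta)+o(\sqrt n),\tag{2.3}$$
where $\Phi$ is the standard normal distribution function. If $\sigma^2=0$, Feinstein's lemma [16], applied to an input with $\imath_n\equiv nC$, gives
$$M^*(n,\eta)\ge\eta e^{nC}-1.\tag{2.4}$$

### 2.3 Joint Source-Channel Coding

A joint code maps $V_n$ to $\mathcal X^n$ and estimates $V_n$ from the channel output. Let $\varepsilon_n^*$ be the infimum of the error probability over all joint codes.

**Definition 2.1** The source is *transmissible* over $W$ if $\varepsilon_n^*\to0$, and *$\varepsilon$-transmissible* if $\limsup\varepsilon_n^*\le\varepsilon$.

Two-step coding gives $\varepsilon_n^*\le T_n(M^*(n,\eta))+\eta$. Conversely, in any joint code at most $M^*(n,\eta)$ source values have conditional error probability at most $\eta$. Markov's inequality then gives $T_n(M^*(n,\eta))\le\varepsilon_n^*/\eta$. We obtain the separation principle of [2, 3] in the form
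$$\mathbf V\text{ is transmissible}\iff T_n(M^*(n,\eta))\to0\ \text{ for every }\eta\in(0,1).\tag{2.5}$$

### 2.4 Zero-Error Codes

A zero-error code is a set of words with pairwise disjoint supports. Let $M_0(n)$ be its largest size at length $n$, with $M_0(0)=1$. Let $G$ be the graph on $\mathcal X$ in which distinct letters are adjacent when their supports meet. Then $M_0(n)=\alpha(G^n)$, where $G^n$ is the strong power. The zero-error capacity is $C_0=\log\Theta(G)=\lim\frac1n\log M_0(n)$.

Take a zero-error code of length $n+1$. For each $y$, at most $M_0(n)$ of its words end in a letter that can produce $y$. Averaging over $y\sim Q$ and using (2.2) gives $M_0(n+1)\le e^CM_0(n)$, an instance of an inequality of Hales [17].

**Definition 2.2** The *zero-error density* of $W$ is the nonincreasing limit
$$\tau=\lim_{n\to\infty}M_0(n)e^{-nC}\in[0,1].$$
The channel is *perfect* if $M_0(1)=e^C$, that is, if the supports of some flat letters partition $\mathcal Y$.

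By (2.3), $\tau=0$ whenever $\sigma^2>0$.

## 3 Fundamental Lemmas

The first lemma extends (2.2) from supports to sets of high probability, uniformly in the block length.

**Lemma 3.1 (Volume of a decoding set)** There is a constant $K$, depending only on $W$, such that for all $n\ge0$, $\mathbf x\in\mathcal X^n$ and $\mathcal E\subset\mathcal Y^n$ with $W^n(\mathcal E^c|\mathbf x)\le\eta$,
$$Q^n(\mathcal E)\ge(1-K\sqrt\eta)\,e^{-nC}.$$

*Proof:* Let $\mathbf Y\sim W^n(\cdot|\mathbf x)$ and
$$U=\sum_{j=1}^n\bigl[i(x_j,Y_j)-D(W(\cdot|x_j)\|Q)\bigr].$$
The summands are independent and centered. Their absolute values are at most a constant $b$, which we take to be at least $8$. Put $s^2=EU^2$ and $K=b+1$. We may assume $\eta\le1/64$, since the claim is otherwise trivial. A change of measure gives
$$e^{nC}Q^n(\mathcal E)\ge E[e^{-U}1_{\mathcal E}].\tag{3.1}$$

Suppose that $s\le b$. Since $e^{-U}\ge1-U$ and $EU=0$, the right side of (3.1) is at least
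$$1-\eta+E[U1_{\mathcal E^c}]\ge1-\eta-s\sqrt\eta\ge1-K\sqrt\eta.$$

Suppose that $s>b$. Then $EU^4\le3s^4+b^2s^2\le4s^4$, and Hölder's inequality gives $E|U|\ge s^3/\sqrt{EU^4}\ge s/2$. So $U^-=\max(-U,0)$ has mean at least $s/4$. Since $e^{-U}\ge U^-$, the right side of (3.1) is at least $s/4-s\sqrt\eta\ge s/8\ge1$. □

**Lemma 3.2 (Reduction to zero error)** For all $1\le k\le n$ and $0<\eta<1$,
$$\Bigl(1-K\sqrt{\eta w^{-k}}\Bigr)M^*(n,\eta)\,e^{-nC}\le M_0(k)\,e^{-kC}.$$

*Proof:* Take a code with maximum error probability at most $\eta$ and decoding sets $\mathcal D_m$. Write its words as $(\mathbf x'_m,\mathbf x''_m)\in\mathcal X^k\times\mathcal X^{n-k}$, and set
$$\mathcal E_m=\{\mathbf y''\in\mathcal Y^{n-k}: N(\mathbf x'_m)\times\{\mathbf y''\}\subset\mathcal D_m\}.$$
If $m$ is sent and the last $n-k$ outputs fall outside $\mathcal E_m$, an error occurs with conditional probability at least $w^k$. Hence $W^{n-k}(\mathcal E_m^c|\mathbf x''_m)\le\eta w^{-k}$, and Lemma 3.1 gives
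$$Q^{n-k}(\mathcal E_m)\ge\Bigl(1-K\sqrt{\eta w^{-k}}\Bigr)e^{-(n-k)C}.$$

Now fix $\mathbf y''$. The decoding sets are disjoint, so the messages $m$ with $\mathbf y''\in\mathcal E_m$ have pairwise disjoint sets $N(\mathbf x'_m)$. There are at most $M_0(k)$ such messages. Therefore $\sum_mQ^{n-k}(\mathcal E_m)\le M_0(k)$, which proves the claim. □

**Remark 3.1** Cutting a block into a part governed by sphere packing and a part governed by a low-rate bound goes back to Shannon, Gallager and Berlekamp [18]. Here the second part has bounded length, and Lemma 3.1 ensures that no constant factor is lost as $\eta\to0$. □

## 4 Theorems on Transmissibility

**Theorem 4.1 (Direct theorem)** Let $\sigma^2=0$. A general source is transmissible over $W$ if
$$\lim_{n\to\infty}T_n(\lambda e^{nC})=0\quad\text{for every }\lambda>\tau.\tag{4.1}$$

*Proof:* If $\tau=0$, combine (2.4), (4.1) and (2.5).

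If $\tau>0$, send the $M_0(n)\ge\tau e^{nC}$ most probable values with a zero-error code. Every other value has probability at most $1/M_0(n)$. So for every $\lambda>\tau$,
$$\varepsilon_n^*\le T_n(M_0(n))\le T_n(\lambda e^{nC})+\frac{\lambda-\tau}{\tau}.$$
Let $n\to\infty$ and then $\lambda\downarrow\tau$. □

**Theorem 4.2 (Converse theorem)** Whatever the dispersion, every general source transmissible over $W$ satisfies (4.1).

*Proof:* Given $\lambda>\tau$, choose $k$ with $M_0(k)e^{-kC}<\lambda$. By Lemma 3.2 there is $\eta>0$ such that $M^*(n,\eta)\le\lambda e^{nC}$ for all $n\ge k$. Now apply (2.5). □

**Theorem 4.3 (Exact criterion)** Let $\mathbf V$ be a general source and $W$ a DMC with $C>0$.

1) If $\sigma^2=0$, then $\mathbf V$ is transmissible if and only if (4.1) holds.

2) If $\sigma^2>0$, then $\mathbf V$ is transmissible if and only if $T_n(e^{nC-L\sqrt n})\to0$ for every $L>0$.

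*Proof:* Part 1) is Theorems 4.1 and 4.2. Part 2) is classical in substance: it follows from (2.3) and (2.5), since $\Phi^{-1}(\eta)\to-\infty$ as $\eta\to0$. □

**Corollary 4.1** Han's sufficient condition (1.1) holds for every source transmissible over $W$ if and only if $\tau=0$.

*Proof:* Let $\tau=0$ and let $\mathbf V$ be transmissible. If $\sigma^2=0$, Theorem 4.3 and (2.1) give $nC-h_n\to\infty$ in probability. If $\sigma^2>0$, they give $(nC-h_n)/\sqrt n\to\infty$ in probability. Take an i.i.d. input attaining $\sigma^2$, independent of the source. In both cases $\imath_n-h_n\to\infty$ in probability, so (1.1) holds if $L_n$ grows slowly enough.

Let $\tau>0$. The uniform source on $M_0(n)$ values is transmissible. If it satisfied (1.1), so would the uniform source on $2M_0(n)$ values, with the same input distribution and with $L_n-\log2$ in place of $L_n$. That source would be transmissible by [3, Theorem 4.1]. But it has $T_n(\frac32\tau e^{nC})\ge\frac14$, contrary to Theorem 4.2. □

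## 5 Evaluation of the Zero-Error Density

We use the Lovász number [19, Theorem 5],
$$\vartheta(G)=\max\sum_x\langle d,u_x\rangle^2,$$
where the maximum is over real unit vectors $d$ and $u_x$ with $u_x\perp u_{x'}$ whenever $x,x'$ are adjacent in $G$. It satisfies $M_0(n)\le\vartheta(G)^n$ [19].

**Theorem 5.1**

1) $\tau=1$ if and only if $W$ is perfect.

2) If $\vartheta(G)<e^C$, then $\tau=0$ and $C_0<C$.

3) If $W$ is not perfect and has a unique capacity-achieving input distribution, then $\vartheta(G)<e^C$.

*Proof:* Part 1) follows from $\tau\le M_0(1)e^{-C}\le1$ and $M_0(n)\ge M_0(1)^n$. Part 2) follows from $M_0(n)\le\vartheta(G)^n$.

For 3), assume uniqueness and $\vartheta(G)\ge e^C$; we show that $W$ is perfect. Take optimal vectors and put $p_x=\langle d,u_x\rangle^2$. For each $y$, the vectors $u_x$ with $y\in N(x)$ are orthonormal. By (2.2) and Bessel's inequality,
$$1\le e^{-C}\sum_xp_x\le\sum_xp_xQ(N(x))=\sum_yQ(y)\sum_{x:\,y\in N(x)}p_x\le1.$$
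Thus $p$ is supported on flat letters, and for every $y$,
$$\sum_{x:\,y\in N(x)}p_x=1,\qquad d=\sum_{x:\,y\in N(x)}\langle d,u_x\rangle u_x.\tag{5.1}$$
Any nonnegative vector on flat letters that satisfies the first equation becomes a capacity-achieving input when multiplied by $e^{-C}$, because its output distribution is then $Q$.

Fix $x_0$ with $p_{x_0}>0$ and put
$$q_x=\frac{\langle d,u_x\rangle\langle u_x,u_{x_0}\rangle}{\langle d,u_{x_0}\rangle}.$$
This vector vanishes wherever $p$ does. Taking the inner product of the second equation in (5.1) with $u_{x_0}$ shows that $q$ satisfies the first. So $e^{-C}((1-t)p+tq)$ achieves capacity for small $t>0$, and uniqueness gives $q=p$.

In particular, $p_{x_0}=q_{x_0}=1$. Hence $p$ takes only the values $0$ and $1$, and (5.1) says that $W$ is perfect. □

**Example 5.1** The *noisy typewriter* on $\mathbb Z_q$, $q\ge3$, turns $x$ into $x$ or $x+1$ with equal probability. Every letter is flat and $e^C=q/2$. For even $q$ the channel is perfect. For odd $q$ it is not, and its matrix is invertible, so the optimal input is unique. Therefore a uniform source on $M_n$ values is transmissible exactly when
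$$\limsup M_n(2/q)^n\le1\quad(q\text{ even}),\qquad M_n(2/q)^n\to0\quad(q\text{ odd}).$$
In both cases the information spectrum under the uniform input is the single point $C$. □

Without uniqueness, we can still exclude a large class of codes. A *finite-state zero-error code* is a finite strongly connected directed multigraph whose edges are labelled by input letters. We require that distinct paths with the same length and the same endpoints carry words with disjoint supports. The *rate* is the logarithm of the spectral radius of the adjacency matrix. Repeated use of a block code is a special case.

**Theorem 5.2** If a DMC has a finite-state zero-error code of rate $C$, then it is perfect.

*Proof:* We use the minimal-rank argument from the theory of unambiguous automata [20]. Let $A_x$ be the adjacency matrix of the edges labelled $x$. Put $A=\sum_xA_x$ and $S_y=\sum_{x:\,y\in N(x)}A_x$. An entry of $S_{y_1}\cdots S_{y_n}$ counts the paths with given endpoints that can produce $y_1\cdots y_n$, so it is $0$ or $1$. These products therefore form a finite semigroup $\mathcal S$.

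By (2.2), the average $\bar S=\sum_yQ(y)S_y=\sum_xQ(N(x))A_x$ dominates $e^{-C}A$. The latter is irreducible with spectral radius $1$, and the powers of $\bar S$ are bounded. The Perron–Frobenius theorem gives $\bar S=e^{-C}A$, so all labels are flat.

Moreover, $0\notin\mathcal S$. Otherwise a long word drawn from $Q^n$ would contain a subword with zero product with probability tending to one, forcing $\bar S^n\to0$.

Let $r\ge1$ be the least rank in $\mathcal S$. Some power of an element of rank $r$ is an idempotent $J$ of rank $r$. The set $F=\{c:J_{cc}=1\}$ has $\operatorname{tr}J=r$ elements. For distinct $c,c'\in F$ we have $J_{cc'}=0$, since otherwise $(J^2)_{cc'}\ge2$. Thus the $F\times F$ submatrix of $J$ is the identity. If $R$ and $L$ consist of the columns and the rows of $J$ indexed by $F$, it follows that $J=RL$ and $LR=I_r$.

Put $B_y=LS_yR$. Since $RB_yL=JS_yJ$ lies in $\mathcal S$, the matrix $B_y$ is invertible. Since $B_y^j=L(JS_yJ)^jR$ takes finitely many values, $B_y$ has finite order. So $B_y$ and its inverse are nonnegative integer matrices, and $B_y$ is a permutation matrix.

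Let $\xi_x$ be the sum of the first row of $LA_xR$. These are nonnegative integers, supported on flat letters, and $\sum_{x:\,y\in N(x)}\xi_x=1$ for every $y$. Hence $W$ is perfect. □

**Remark 5.1** We do not know whether $\tau\in\{0,1\}$ for every DMC. An exception would be an imperfect channel with several optimal inputs and $\vartheta(G)=e^C$, on which $C_0=C$ is attained by no finite-state code. Theorem 4.3 holds in either event. □

## 6 The Traditional Separation Theorem with Equality

Let $V_n$ consist of $k_n=\lfloor tn\rfloor$ independent copies of a random variable $V$ on a countable alphabet, where $t>0$. Put
$$Z=-\log P_V(V),\qquad H=EZ,\qquad \ell(u)=\int_u^\infty\Pr\{Z>v\}\,dv.$$

**Theorem 6.1** This source is transmissible over a DMC with $C>0$ if and only if one of the following holds:

1) $tH<C$.

2) $tH=C$, $V$ is uniform on its support, and $W$ is perfect.

3) $tH=C$, $\ell(u)>0$ for all $u$, and $u\Pr\{Z>u\}/\ell(u)\to0$ as $u\to\infty$.

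**Remark 6.1** Case 3) requires an infinite alphabet. Its tail condition holds for $P_V(j)\propto1/(j(\log j)^2(\log\log j)^2)$, $j\ge3$. The probabilistic facts behind it belong to the theory of relative stability (see Kesten and Maller [21]); we prove what is needed. □

*Proof of Theorem 6.1:*

*Sufficiency.* Case 1) follows from the law of large numbers, (2.1) and Theorem 4.3. In case 2), a power of the perfect one-letter code carries the source without error.

In case 3), $u\ell'(u)/\ell(u)\to0$, so $\ell$ is slowly varying. Hence $\ell(u)=u^{-o(1)}$ and $\int_0^u\ell\sim u\ell(u)$. It follows that
$$E\min(Z,u)^2=\int_0^u2v\Pr\{Z>v\}\,dv=o(u\ell(u)).$$
Let $u_n$ solve $k_n\ell(u_n)=u_n$. Then $u_n=n^{1-o(1)}$ and $k_n\Pr\{Z>u_n\}\to0$. With probability tending to one, $h_n$ therefore equals a sum of $k_n$ independent copies of $\min(Z,u_n)$. This sum has mean $k_nH-u_n$ and variance $o(u_n^2)$. So $(nC-h_n)/\sqrt n\to\infty$ in probability, and (2.1) and Theorem 4.3 apply.

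*Necessity.* Let the source be transmissible. Theorem 4.2 with $\lambda=2$, together with (2.1), gives
$$\lim_{L\to\infty}\limsup_{n\to\infty}\Pr\{h_n\ge nC+L\}=0.\tag{6.1}$$
By the law of large numbers, $tH\le C$. Suppose that $tH=C$, so that $|k_nH-nC|\le H$. The central limit theorem and (6.1) rule out $0<\operatorname{Var}Z<\infty$.

If $\operatorname{Var}Z=0$, then $V_n$ is uniform on $e^{k_nH}$ values, and
$$T_n(\lambda e^{nC})\ge1-\lambda e^{(tn-k_n)H}.$$
Since $\liminf(tn-k_n)=0$, Theorem 4.2 forces $\tau=1$. By Theorem 5.1 we are in case 2).

Finally, suppose that $\operatorname{Var}Z=\infty$ and that 3) fails. For some $\delta>0$ there are arbitrarily large $u$ with $u\Pr\{Z>u\}\ge\delta\ell(u)>0$. For such $u\ge2H$, put
$$\xi=\frac{\min(Z,u)-E\min(Z,u)}{u}\in[-H/u,1],\qquad v=E\xi^2.$$
Then
$$\frac{\delta\ell(u)}{4u}\le\frac14\Pr\{Z>u\}\le v\le\frac Hu.$$
For large $u$ we can choose $n$ with $1\le k_nv\le2$, and then $k_n\ell(u)\le8u/\delta$. If $U$ is the sum of the $k_n$ copies of $\xi$ determined by the source letters, then
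$$h_n\ge k_nH+u(U-8/\delta).\tag{6.2}$$

Fix $s\ge1$ with $s/4-(\log2)/s\ge8/\delta+1$. For large $u$ we have $s\xi\ge-1$, so
$$e^{s\xi}\ge1+s\xi+s^2\xi^2/3,\qquad e^{2s\xi}\le1+2s\xi+e^{2s}\xi^2.$$
Since $v\to0$, these give $Ee^{sU}\ge e^{s^2/4}$ and $Ee^{2sU}\le\exp(2e^{2s})$ for large $u$. By the Paley–Zygmund inequality,
$$\Pr\{U\ge8/\delta+1\}\ge\tfrac14\exp(-2e^{2s}).$$
By (6.2), the same positive constant bounds $\Pr\{h_n\ge nC-H+u\}$ from below, along a sequence with $u,n\to\infty$. This contradicts (6.1). □

## 7 $\varepsilon$-Transmissibility over Noisy Typewriters

The difference between even and odd alphabets in Example 5.1 disappears once an error probability of $1/2$ is allowed.

**Theorem 7.1** Consider the noisy typewriter on $\mathbb Z_q$, $q\ge3$. For every $n$ and every uniform source on $M\ge\lfloor2(q/2)^n\rfloor$ values,
$$\varepsilon_n^*=1-\frac{(q/2)^n}{M}.$$
For $1/2\le\varepsilon<1$, a uniform source on $M_n$ values is $\varepsilon$-transmissible if and only if $\limsup M_n(2/q)^n\le1/(1-\varepsilon)$.

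*Proof:* Under optimal decoding, the success probability is $2^{-n}/M$ times the number of output words that some codeword can produce. So it is at most $(q/2)^n/M$ for every $M$. For the first claim it suffices to cover $\mathbb Z_q^n$ by at most $2(q/2)^n$ supports.

Let $n$ be even. Color the cycle $\mathbb Z_q$ properly by the three nonzero elements of $\mathbb F_2^2$, and extend the coloring $\chi$ to words. On $(\mathbb F_2^2)^n$, the parity of the number of nonzero coordinates is a hyperbolic quadratic form. Its polar form is $\sum_j\beta(v_j,v'_j)$, where $\beta(a,b)=1$ exactly when $a,b$ are nonzero and distinct.

Choose a totally singular subspace $\Lambda=\Lambda^\perp$ of dimension $n$ uniformly at random. There are $(2^n-1)(2^{n-1}+1)$ nonzero singular vectors. By Witt's theorem, each lies in $\Lambda$ with the same probability, which is $1/(2^{n-1}+1)$. Every $\chi(\mathbf x)$ is such a vector. So for some $\Lambda$, the code $\{\mathbf x:\chi(\mathbf x)\in\Lambda\}$ has at most $2(q/2)^n$ words.

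Given an output $\mathbf y$, let $z_j$ be the color different from $\chi(y_j-1)$ and $\chi(y_j)$. A codeword producing $\mathbf y$ exists if some $v\in\Lambda$ satisfies $\beta(v_j,z_j)=1$ for all $j$. If this linear system had no solution, there would be a set $S$ of odd size such that $\sum_{j\in S}\beta(v_j,z_j)=0$ on $\Lambda$. The vector equal to $z_j$ on $S$ and zero elsewhere would then lie in $\Lambda^\perp=\Lambda$. This is impossible, because its weight is odd.

For odd $n$, take a covering of length $n+1$. For each value of the last output, the words that can produce it give a covering of length $n$. On average they form a fraction $2/q$ of the code.

The second claim follows from the first and from the upper bound on the success probability, since discarding the worst messages does not increase the average error. □

**Remark 7.1** Independent uniform codewords do not attain this value. With $M=\lfloor2(q/2)^n\rfloor$ their success probability tends to $(1-e^{-2})/2$, against the optimum $1/2$. The parity argument is the one behind shadows of self-dual codes [22]. For $q=3$ the construction covers the ternary cube by binary subcubes. We recall a recent bound of the same size for that case, answering a question of Leader, and claim no novelty for it. □

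## 8 Shannon's Bound Attained Only in the Limit

Theorem 5.2 says that a finite-state zero-error code can reach $C$ only if a one-letter code does. We now show that this fails when $C$ is replaced by the zero-error feedback capacity $C_{0F}$, or by Shannon's bound $\log\alpha^*(G)$. Here $\alpha^*(G)$ is the largest total of nonnegative vertex weights giving each clique weight at most one. Shannon [12] proved that $\Theta(G)\le\alpha^*(G)$.

Let $\Gamma$ be an abelian group of order $m\ge2$, and let $P=-P$ be a subset of $\Gamma\setminus\{0\}$. Let $F$ be the Cayley graph that joins $a$ and $a'$ when $a-a'\in P$, and let $\omega(F)$ be its clique number. Define
$$\kappa(g)=\begin{cases}1,&g\in P,\\0,&g=0,\\-1,&\text{otherwise.}\end{cases}$$
Let $G_F$ be the graph on $\Gamma\times\Gamma$ in which distinct vertices $(a,b)$ and $(a',b')$ are *non-adjacent* exactly when
$$\kappa(a-a')>\kappa(b-b').\tag{8.1}$$
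It is vertex-transitive, and it is the complement of the strong product of $F$ with its complement.

**Theorem 8.1** The graph $G_F$ has a partition into $m$ cliques, and for every $n\ge1$,
$$\alpha(G_F^n)=\alpha(F)\,\omega(F)\,m^{n-1}.$$
Consequently $\Theta(G_F)=\alpha^*(G_F)=m$. Moreover, $G_F$ is the graph of a DMC with $C_0=C_{0F}=\log m$.

*Proof:* If $b-a=b'-a'$, then $a-a'=b-b'$ and (8.1) fails. So the $m$ level sets of $b-a$ are cliques. This gives $\alpha^*(G_F)\le m$. Sorting the words of an independent set by the clique containing their last letter also gives $\alpha(G_F^{n+1})\le m\,\alpha(G_F^n)$.

Condition (8.1) implies $\kappa(a-a')\ge0\ge\kappa(b-b')$. In an independent set of $G_F$, the first coordinates therefore lie in a clique of $F$, and the second coordinates lie in an independent set of $F$. Hence $\alpha(G_F)\le\omega(F)\alpha(F)$, which proves the upper bound.

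For the lower bound, fix a largest clique $A$ and a largest independent set $B$ of $F$. To each sequence $s_0,\dots,s_n$ in $\Gamma$ with $s_0\in A$ and $s_n\in B$, assign the word
$$(s_0,s_1),\ (s_1,s_2),\ \dots,\ (s_{n-1},s_n).\tag{8.2}$$
There are $\omega(F)\alpha(F)m^{n-1}$ such words.

For two distinct sequences, put $\kappa_j=\kappa(s_j-s'_j)$. Then $\kappa_0\ge0\ge\kappa_n$, and not all $\kappa_j$ are zero. Such a sequence cannot be nondecreasing, so $\kappa_{j-1}>\kappa_j$ for some $j$. By (8.1), the $j$-th letters of the two words are distinct and non-adjacent. This proves the formula. It follows that $m=\Theta(G_F)\le\alpha^*(G_F)\le m$.

For the channel, take as outputs the elements of $\Gamma$ and the edges of $G_F$. Let the input $(a,b)$ produce, with positive probability, the element $b-a$ and each edge containing $(a,b)$. The graph of this channel is $G_F$. Even with feedback, every message can produce some output word in $\Gamma^n$, so a zero-error code has at most $m^n$ messages. Thus $\log m=C_0\le C_{0F}\le\log m$. □

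**Example 8.1** Let $F$ be the pentagon, with $\Gamma=\mathbb Z_5$ and $P=\{\pm1\}$. Then $G_F$ has 25 vertices and $\alpha(G_F^n)=4\cdot5^{n-1}$. Its capacity is the integer $5$, and no finite power attains it. For every $k\ge1$, any block of $k$ quinary symbols can be sent without error in $k+1$ channel uses, and no code does this in $k$. □

The shortfall from Shannon's bound can be any rational factor, and it can amount to almost a whole channel use.

**Corollary 8.1**

1) For every rational $\rho\in(0,1]$ there is a graph $G$ with $\alpha(G^n)=\rho\,\alpha^*(G)^n$ for all $n\ge1$.

2) For every $r\ge1$ there is a graph $G$ on $4^r$ vertices with $\Theta(G)=\alpha^*(G)=2^r$ and $\alpha(G)\le(2r+2)^6$.

*Proof:* 1) We need $\alpha(F)\omega(F)/m=\rho$. First take $\Gamma=\mathbb Z_m$ and $P=\{c,\dots,m-c\}$, with $2c\le m<3c$. Then $\omega(F)=2$, and $\{0,\dots,c-1\}$ is independent. An independent set containing $0$ lies in $\{1-c,\dots,c-1\}$ and has at most one element in each pair $\{j,j-c\}$, $0<j<c$. Thus $\alpha(F)=c$, and the ratio $2c/m$ takes every rational value in $(2/3,1]$.

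A lexicographic product of such Cayley graphs is again a Cayley graph of an abelian group, and $\alpha$, $\omega$ and $m$ all multiply. The identity $u/v=\prod_{j=3u}^{3v-1}j/(j+1)$, for integers $0<u<v$, gives the remaining values.

2) We use the standard random Cayley graph (compare [23]). Let $\Gamma=\mathbb F_2^r$, and put each nonzero element in $P$ independently with probability $1/2$. Call a set *Sidon* if the sums of its two-element subsets are distinct, and let $k=2r+2$. The expected number of Sidon $k$-sets that are cliques or independent sets of $F$ is at most
$$2\cdot2^{rk}\,2^{-k(k-1)/2}=2^{-r}<1.$$
Choose $P$ for which there are none.

Any subset of $\Gamma$ is contained in $S+S+S$, where $S$ is a maximal Sidon subset of it. Hence $\alpha(F)$ and $\omega(F)$ are at most $k^3$, and Theorem 8.1 applies. □

**Remark 8.1** The code (8.2) chains together the diagonal code for a graph and its complement, which underlies Shannon's code for the pentagon [12, 19]. It is a finite-state code with state set $\Gamma$. If $\alpha(F)\omega(F)<m$, Theorem 5.2 therefore shows that every DMC with graph $G_F$ has $C>\log m$. The excess can be made arbitrarily small by giving the edge outputs small probability. Thus these examples do not settle the question in Remark 5.1. □
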